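# Which Groups of Tasks Can Be Protected from Negative Transfer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a multi-task estimator can guarantee that no group of $k$ tasks ever does worse than under independent learning, while keeping the gains available when the tasks are related. We answer this for $m$ Gaussian means. The guarantee is compatible with the error of data pooling precisely above the threshold $k\sim\sqrt{m\log m}/\sinh(1/2)$. Below it we find the unavoidable inflation of risk, with sharp constants. We then allow heterogeneity and outlier tasks, and find an all-or-nothing transition. Above an explicit critical group size, an audited version of Duan and Wang's ARMUL estimator protects every group and keeps its error rate. Below it, no protecting estimator asymptotically improves on independent learning in the worst case.

## 1 Introduction

Multi-task learning lowers the average error by moving estimates toward one another. Some tasks may pay for the gains of the others, which is known as negative transfer. If the tasks belong to different hospitals or schools, any subset of them may want an assurance that it will not lose by taking part.

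Consider $m$ tasks, where task $j$ has $n$ samples from $N(\theta_j,1)$ with sample mean $\bar x_j$. Independent task learning (ITL) returns $\bar x_j$ and has risk $1/n$. The ARMUL estimator of Duan and Wang (2023) solves
$$
(\tilde\theta,\hat\mu)\in\mathop{\rm argmin}_{\theta\in\mathbb R^m,\ \mu\in\mathbb R}\ \sum_{j=1}^m\Big[\tfrac12(\bar x_j-\theta_j)^2+\lambda|\theta_j-\mu|\Big],\qquad \lambda\asymp\sqrt{\tfrac{\log m}{n}} .\tag{1}
$$
It adapts to heterogeneity and outliers, and it can inflate the risk of a task by a factor of order $\log m$. Duan and Wang compare it with the James–Stein estimator. That estimator never inflates the total risk, but can inflate the risk of one task by a factor of order $m$.

These two guarantees concern a single task and the set of all tasks. We study the groups in between. Call an estimator *$k$-safe* if, whatever the parameters, every set of $k$ tasks has average risk at most $1/n$. *How large must $k$ be for a $k$-safe estimator to be adaptive and robust?*

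**Main contributions.**

- (Methodology) We give a wrapper that makes a multi-task estimator exactly $k$-safe. It audits the estimator and, if the audit fails, switches to a rule that strictly benefits every group.
- (Theory) We determine the smallest worst-case group risk that is compatible with the pooled error rate. For $k=m^\beta$ with $\beta<1/2$, it is an explicit multiple of $(\log m)/n$. For $k\ge1.92\sqrt{m\log m}$ and large $m$, it is exactly $1/n$. Suppose next that a fraction $m^{-\alpha}$ of the tasks are outliers, and the others lie within $\delta$ of a common value, where $n\delta^2=(\log m)^{-\gamma}$. Then the critical group size is $m^{\beta^\star+o(1)}$, with
$$
\beta^\star=1-\min\{\alpha,\tfrac12\}\cdot\frac{\gamma}{1+\gamma}.\tag{2}
$$

**Related work.** The case $k=m$ is ordinary minimaxity (James and Stein, 1961). The case $k=1$ belongs to the theory of restricted risk and limited translation (Hodges and Lehmann, 1952; Efron and Morris, 1972; Bickel, 1983). A logarithmic price is familiar there (Brown and Low, 1996). The closest earlier work is that of Brown (1975) and Shinozaki (1980), who studied when one estimator can dominate the sample mean under a whole family of quadratic losses. The existence of nontrivial $k$-safe estimators follows from that theory. Our question is how much they can gain, and to our knowledge it has not been studied.

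Recent multi-task results guarantee the single-task *rate*, up to constants or logarithms (Tian, Gu and Feng, 2025; Kim, 2026; Tian, Li and Avella Medina, 2026). Chakraborty and Maity (2026) study the cost of adaptation for one target task. Blanchard, Fermanian and Marienwald (2024) bound single-task and compound relative risks in high dimension.

Several of our tools come from elsewhere. The fallback rule is a variant of the truncated estimator of Stein (1981). The tests behind Section 2 come from sparse detection (Ingster, 1997; Donoho and Jin, 2004). Unbiased trigonometric estimation and moment matching go back at least to Lepski, Nemirovski and Spokoiny (1999). Jin (2008), Carpentier and Verzelen (2019) and Brennan, Vinayak and Jamieson (2020) study the related problem of counting non-null effects.

**Outline.** Section 2 treats the gain under exact homogeneity. Section 3 describes the wrapper, and Section 4 establishes (2). Section 5 discusses the scope of the results. All proofs are in the appendices.

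**Notation.** Limits are taken as $m\to\infty$. We write $Z$ for a standard normal variable, $\varphi$ for its density, and $\iota_u$ for the unit mass at $u$. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$. The positive constants $c$ and $C$ may change between appearances and may depend on quantities held fixed as $m\to\infty$.

## 2 Warm-up: the price of data pooling

### 2.1 Problem setup

For $A\subseteq[m]$, let $\ell_A(\hat\theta)=|A|^{-1}\sum_{j\in A}(\hat\theta_j-\theta_j)^2$.

**Definition 2.1 (Group safety).** Let
$$
H_k(\hat\theta)=\sup_{\theta\in\mathbb R^m}\ \max_{|A|=k}\ n\,\mathbb E_\theta\,\ell_A(\hat\theta).
$$
The estimator $\hat\theta$ is *$k$-safe* if $H_k(\hat\theta)\le1$.

The group may depend on $\theta$, so it can consist of the least typical tasks. Averaging over subsets shows that $H_k$ is nonincreasing in $k$. Since ITL is minimax, $H_k\ge1$ for every estimator. We allow randomized estimators, because averaging out the randomness does not increase the risk of any task.

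Following Duan and Wang, let $\Omega(\varepsilon,\delta)$ be the set of $\theta$ with at least $(1-\varepsilon)m$ coordinates in some interval of half-width $\delta$. Define
$$
R(\hat\theta;\varepsilon,\delta)=\sup_{\theta\in\Omega(\varepsilon,\delta)}\mathbb E_\theta\,\ell_{[m]}(\hat\theta).
$$
Data pooling has $R(\hat\theta;0,0)=1/(mn)$. The *price of pooling* for groups of size $k$ is
$$
P_m(k)=\inf\Big\{H_k(\hat\theta):\ R(\hat\theta;0,0)\le\frac{2}{mn}\Big\}.\tag{3}
$$

### 2.2 A sharp threshold

**Theorem 2.1 (Price of pooling).**

(a) If $k=m^{\beta+o(1)}$ with $0\le\beta<1/2$, then $P_m(k)=(\rho(\beta)+o(1))\log m$, where
$$
\rho(\beta)=\begin{cases}2(1-\sqrt\beta)^2,&0\le\beta\le1/4,\\ 1-2\beta,&1/4<\beta<1/2.\end{cases}
$$

(b) If $k/\sqrt{m\log m}\to K\in(0,\infty]$, then $P_m(k)\to\max\{1,\ 2\,{\rm arsinh}(1/K)\}$.

(c) If $K>1/\sinh(1/2)\approx1.919$ in (b), then for all large $m$ some $k$-safe estimator has $R(\hat\theta;0,0)\le(1+o(1))/(mn)$.

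The constant $2$ in (3) is immaterial. The upper bounds hold with $1+o(1)$ in its place, and the lower bounds hold with any $m^{o(1)}$.

ARMUL has $H_k\asymp\log m$ for every $k$, because it moves all but at most one of the estimates by $\lambda$ when the sample means are far apart. Duan and Wang asked whether the logarithm in their bounds is a necessary cost of adaptation. Theorem 2.1 answers the version of that question for group risk. An estimator that matches pooling must charge a logarithm to groups of size $m^{0.49}$, and need charge nothing to groups of size $m^{0.51}$.

## 3 Methodologies

In this section we rescale so that $n=1$. Thus we observe $x=\theta+z$ with $z\sim N(0,I_m)$.

### 3.1 A fallback that benefits every group

Any test occasionally accepts a harmful estimator. To obtain exact safety we need a fallback whose gains pay for those errors.

Let $8\le k\le m$ and $i_0=\lfloor k/4\rfloor$. Let $x_-$ and $x_+$ be the $i_0$-th smallest and $i_0$-th largest observations, and let $D=x_+-x_-$. Define
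$$
\hat\theta^{F}_j=x_j-g_j(x),\qquad g_j(x)=\frac{\min\{\max\{x_j,x_-\},x_+\}-(x_-+x_+)/2}{D^2}.
$$

**Lemma 3.1 (Fallback).** For every $\theta$ and every $|A|=k$,
$$
\mathbb E\,\ell_A(\hat\theta^F)\le1-\tfrac12\,\mathbb E D^{-2}.
$$
If $k\le m/\log m$, then, uniformly in $\theta$ and for large $m$, we have $\mathbb P(D\le u)\le e^{-cm}$ for each fixed $u$, and $\mathbb E\,\ell_{[m]}(\hat\theta^F)^s\le C$ for each fixed $s\ge1$.

### 3.2 Auditing an estimator

**Lemma 3.2 (Audit).** Fix $\eta,\zeta\in(0,1)$. Let $m\ge m_0(\eta,\zeta)$, $m^\zeta\le k\le m/\log m$ and $h\ge1$. Suppose an estimator $\tilde\theta$ and an observable event $T$, both possibly randomized, satisfy the following.

1. On $T$, $D\le\log m$ and $\max_j|\tilde\theta_j-x_j|\le\log m$.
2. For every $\theta$ and every $|A|=k$, $\ \mathbb P_\theta\big(T\cap\{\ell_A(\tilde\theta)>h-\eta\}\big)\le(\log m)^{-6}$.

Then $\hat\theta=\tilde\theta\,1_T+\hat\theta^F1_{T^c}$ satisfies $H_k(\hat\theta)\le h$.

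The conclusion has no remainder term, so $h=1$ gives exact safety. The gain of the fallback vanishes as the parameters spread out, but the probability of $T$ then vanishes faster.

### 3.3 Audited ARMUL

By Duan and Wang (2023, Section 2.2), the center $\hat\mu$ in (1) minimizes the Huber loss with parameter $\lambda$. Moreover, $|\tilde\theta_j-x_j|\le\lambda$ for all $j$, and $\tilde\theta_j=\hat\mu$ whenever $|x_j-\hat\mu|\le\lambda$. The audit must certify that few of these merged tasks are far from $\hat\mu$.

Set $\lambda=24\sqrt{\log m}$ and $\omega=\pi/(4\lambda)$. For integers $L\ge1$, define
$$
f_L(u)=\sin^{2L}(\omega u),\qquad F_L(u)=4^{-L}\sum_{l=-L}^{L}(-1)^l\binom{2L}{L+l}e^{2l^2\omega^2}\cos(2l\omega u).
$$
Without the factors $e^{2l^2\omega^2}$, this is the Fourier expansion of $f_L$. Hence $\mathbb EF_L(u+Z)=f_L(u)$.

> **Algorithm 1 (Audited ARMUL).**
>
> **Input:** data $x$ and group size $k$. Set $k_0=\min\{k,\lfloor m/\log m\rfloor\}$, $\ \kappa=k_0/(m\log^2m)$ and $\Delta=(\log m)/\sqrt m$.
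>
> 1. Compute $(\tilde\theta,\hat\mu)$ from (1).
> 2. Accept if at most $\kappa m$ tasks have $|x_j-\hat\mu|>\lambda$, and some integer $1\le L\le\log m$ satisfies
> $$\frac1m\sum_{j=1}^mF_L(x_j-\hat\mu)+\Delta\le\kappa\,(8\lambda)^{-2L}.\tag{4}$$
>
> **Return:** $\tilde\theta$ if accepted, and otherwise the fallback $\hat\theta^F$ for group size $k_0$.

A larger $L$ makes (4) more tolerant of small heterogeneity, but more sensitive to noise and outliers. This trade-off produces the exponent (2). The algorithm uses neither $\varepsilon$ nor $\delta$.

## 4 Theoretical analysis

**Assumption 4.1 (Scaling).** For some $\beta\in[0,1]$ and $\alpha,\gamma\in[0,\infty]$,
$$
\frac{\log k}{\log m}\to\beta,\qquad\frac{\log(1/\varepsilon)}{\log m}\to\alpha,\qquad\frac{\log(1/(n\delta^2))}{\log\log m}\to\gamma .
$$

The values $\varepsilon=0$ and $\delta=0$ are allowed. In (2), $\gamma/(1+\gamma)$ equals $1$ when $\gamma=\infty$.

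### 4.1 Safety, adaptivity and robustness

**Theorem 4.1 (Audited ARMUL).** Let $\hat\theta$ be the output of Algorithm 1.

(a) There is a universal $m_0$ such that $\hat\theta$ is $k$-safe whenever $m\ge m_0$ and $\sqrt m\le k\le m$.

(b) Let Assumption 4.1 hold with $\beta>\beta^\star$. For large $m$ and every $\theta\in\Omega(\varepsilon,\delta)$, $\hat\theta$ equals the ARMUL estimator with probability at least $1-m^{-3}$. Moreover, for a universal $C$,
$$
R(\hat\theta;\varepsilon,\delta)\le C\Big(\frac1{mn}+\delta^2+\frac{\varepsilon\log m}{n}\Big).
$$

This is the rate that Duan and Wang obtain for ARMUL without any safety constraint.

### 4.2 Minimax lower bound

**Theorem 4.2 (No gain below the threshold).** Let Assumption 4.1 hold with $\beta<\beta^\star$.

(a) Every $k$-safe estimator has $R(\hat\theta;\varepsilon,\delta)\ge(1-o(1))/n$.

(b) For each fixed $H\ge1$ there is $c_H>0$ such that, for large $m$, every estimator with $H_k(\hat\theta)\le H$ has $R(\hat\theta;\varepsilon,\delta)\ge c_H/n$.

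Part (b) shows that tolerating any constant inflation of group risk does not move the threshold. The table gives some values of (2).

| Outlier fraction $\varepsilon$ | Heterogeneity $n\delta^2$ | Critical group size |
|---|---|---|
| $0$ | $0$ | $m^{1/2}$ |
| $m^{-1/4}$ | $0$ | $m^{3/4}$ |
| $0$ | $1/\log m$ | $m^{3/4}$ |
| $m^{-1/4}$ | $1/\log m$ | $m^{7/8}$ |
| $0$ | any positive constant | $m$ |

Outliers and heterogeneity together can hide a harmed group that neither could hide alone. The last row shows how demanding safety can be. If $n\delta^2=0.01$, the James–Stein estimator removes about $99\%$ of the error of ITL throughout $\Omega(0,\delta)$. An estimator that protects all groups of size $m^{0.99}$ removes, in the worst case over the same set, a fraction tending to zero.

### 4.3 Vector parameters

Now let task $j$ observe $n$ samples from $N(\theta_j,I_d)$. Use the Euclidean norm in $\ell_A$ and $\Omega(\varepsilon,\delta)$, and divide $H_k$ by $d$.

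**Corollary 4.1.** For fixed $d$, the threshold is again $\beta^\star$. Above it, Algorithm 1 applied to each coordinate is $k$-safe for large $m$, and satisfies the error bound of Theorem 4.1 multiplied by $d$. Below it, Theorem 4.2(b) holds.

If $H_k$ is instead defined as the largest of the $d$ coordinatewise values, then Theorem 2.1 holds for every sequence $d=d_m$, with $2d/(mn)$ in (3).

## 5 Discussions

The upper and lower bounds share one explanation: a group can be protected when the data can reveal that it exists. Under exact homogeneity this is a sparse detection problem. On $\Omega(\varepsilon,\delta)$, the test must also tolerate heterogeneity and outliers, which makes it harder.

Our results are asymptotic, and we have not tuned Algorithm 1 for moderate $m$. We do not settle the boundary $\beta=\beta^\star$, non-Gaussian tasks, or growing dimension under the Euclidean loss. The last case must behave differently. For $d\ge3$, one can shrink each task toward the mean of the others by the positive-part James–Stein rule with constant $2(d-2)$. This is $1$-safe, and under homogeneity it returns that mean except with probability $e^{-cd}$. It would be interesting to find the transition between fixed $d$ and $d\asymp\log m$.

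## Appendix A. Proofs of Section 3

Throughout the appendices, $n=1$. Except in the first part of Lemma 3.1, $m$ is sufficiently large. We often use $\mathbb P(|Z|>u)\le e^{-u^2/2}$.

### A.1 Proof of Lemma 3.1

The interval $[x_-,x_+]$ contains $m-2i_0+2\ge6$ observations. Hence $\mathbb P(D\le u)=O(u^5)$ as $u\to0$, and $\mathbb ED^{-2}<\infty$. If the other coordinates are fixed and distinct, then $D$ is bounded away from zero and $g_j$ is Lipschitz in $x_j$. Almost everywhere, $|g_j|\le1/(2D)$ and
$$
\partial_jg_j=\begin{cases}D^{-2},&x_-<x_j<x_+,\\-\tfrac12D^{-2},&x_j\in\{x_-,x_+\},\\0,&\text{otherwise.}\end{cases}
$$
At most $2i_0\le k/2$ observations lie outside $(x_-,x_+)$, so $\sum_{j\in A}\partial_jg_j\ge(k/2-1)D^{-2}$. Stein's identity gives
$$
k\,\big(\mathbb E\ell_A(\hat\theta^F)-1\big)=\mathbb E\sum_{j\in A}(g_j^2-2\partial_jg_j)\le\Big(2-\frac{3k}4\Big)\mathbb ED^{-2}\le-\frac k2\,\mathbb ED^{-2}.
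$$

Now let $k\le m/\log m$, and form $\lfloor m/2\rfloor$ disjoint pairs of tasks. The two observations in a pair are within $u$ of each other with probability at most $\mathbb P(\sqrt2|Z|\le u)\le u$. If $D\le u$, this happens for all but $2i_0=o(m)$ pairs. A union bound over the exceptional pairs yields
$$
\mathbb P(D\le u)\le e^{o(m)}\,\mathbb P(\sqrt2|Z|\le u)^{m/3}\le(2u)^{m/3}.
$$
The first bound is exponentially small for fixed $u$. The second bounds every fixed moment of $1/D$, and hence of $\ell_{[m]}(\hat\theta^F)\le2\|z\|_2^2/m+1/(2D^2)$. ∎

### A.2 Proof of Lemma 3.2

Fix $\theta$ and $A$. Let
$$
W=T\cap\{\ell_A(\tilde\theta)>\ell_A(\hat\theta^F)+h-1\},\qquad p=\mathbb P(W).
$$
Pointwise, $\ell_A(\hat\theta)\le\ell_A(\hat\theta^F)+h-1+\ell_A(\tilde\theta)1_W$. By Lemma 3.1, it suffices to show that
$$
\mathbb E[\ell_A(\tilde\theta)1_W]\le\tfrac12\mathbb ED^{-2}.\tag{5}
$$
We may assume $p>0$.

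**Step 1: $p$ is small.** If $(k^{-1}\sum_{j\in A}z_j^2)^{1/2}\ge1-\eta/4$ and $D\ge2/\eta$, then $\ell_A(\hat\theta^F)\ge(1-\eta/2)^2\ge1-\eta$. These two conditions fail with probability at most $e^{-ck}+e^{-cm}$. When they hold, $W$ implies $\ell_A(\tilde\theta)>h-\eta$. Condition 2 therefore gives $p\le2(\log m)^{-6}$.

**Step 2: the loss on $W$.** Let $B^2=\log^2m+\log(1/p)$. We have
$$
\mathbb E[z_j^21_W]\le2p\log(1/p)+\mathbb E\big(Z^2-2\log(1/p)\big)_+\le2p\log(1/p)+2p.
$$
By condition 1, $\mathbb E[\ell_A(\tilde\theta)1_W]\le6pB^2$.

**Step 3: the gain.** The function $x\mapsto D$ is $2$-Lipschitz. If $M$ is a median of $D$, Gaussian concentration gives $\mathbb P(D\le M-u)\le e^{-u^2/8}$. Since $p\le\mathbb P(D\le\log m)$, we get
$$
M\le\log m+\sqrt{8\log(1/p)}\le3B.
$$
Thus $\mathbb ED^{-2}\ge1/(18B^2)$.

Inequality (5) now holds if $pB^4\le1/216$, which follows from Step 1 for large $m$. ∎

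## Appendix B. Proof of Theorem 2.1

### B.1 Upper bounds

Let $\bar x,\bar\theta,\bar z$ denote averages over tasks, and draw an independent $\xi\sim N(0,1/m)$. Put
$$
y_j=x_j-\bar x+\xi,\qquad\vartheta_j=\theta_j-\bar\theta .
$$
Then $y\sim N(\vartheta,I_m)$, and $y$ is independent of $\bar x$.

**Case 1: $\beta=0$.** Let $\lambda_0=\sqrt{2\log m}$ and $\hat\theta_j=\bar x+{\rm sgn}(y_j)(|y_j|-\lambda_0)_+$. Every task has risk at most $1/m+(\lambda_0+1)^2$. If $\vartheta=0$, the risk is at most $1/m+4\varphi(\lambda_0)/\lambda_0^3=(1+o(1))/m$.

**A reduction for the other cases.** Let $\lambda_1=3\sqrt{\log m}$. We apply Lemma 3.2 to $\tilde\theta_j=\bar x$ and
$$
T=\Big\{\max_j|y_j|\le\lambda_1,\quad\sum_jQ(y_j)\le m\,\mathbb EQ(Z)+\Gamma\Big\},
$$
where $Q\ge0$ and $\Gamma>0$ are chosen below. On $T$ the range of $x$ is at most $2\lambda_1$, so condition 1 holds. We will prove two statements, for a suitable $h_0=O(\log m)$.

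- **(L)** If $\vartheta=0$, then $\mathbb P(T^c)\le m^{-1-c}$.
- **(P)** If $k^{-1}\sum_{j\in A}\vartheta_j^2>h_0$ for some $|A|=k$, then $\mathbb P(T)\le m^{-c}$.

We have $\ell_A(\tilde\theta)^{1/2}\le(k^{-1}\sum_{j\in A}\vartheta_j^2)^{1/2}+|\bar z|$ and $\mathbb P(|\bar z|>m^{-1/4})\le e^{-\sqrt m/2}$. So for any fixed $\eta\in(0,1)$, statement (P) and Lemma 3.2, used with $\eta/2$, give
$$
H_k(\hat\theta)\le\max\{1,h_0+\eta\}.\tag{6}
$$
By (L), Lemma 3.1 and Hölder's inequality with a large exponent $s$,
$$
R(\hat\theta;0,0)\le1/m+Cm^{-(1+c)(1-1/s)}=(1+o(1))/m .
$$

In proving (P) we may assume $\max_j|\vartheta_j|\le2\lambda_1$, since otherwise $\mathbb P(T)\le m^{-4}$. Let $M=\sum_j[\mathbb EQ(y_j)-\mathbb EQ(Z)]$. For both choices of $Q$ below, every summand is nonnegative. If $M\ge\Gamma$, Chernoff's method with $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$
\mathbb P(T)\le\exp\Big(-\frac{(M-\Gamma)^2}{2\sum_j\mathbb EQ(y_j)^2}\Big).\tag{7}
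$$

**Case 2: $0<\beta<1/2$.** Take $r$ slightly larger than $\rho(\beta)/2$. Set $q=1$ if $\beta\le1/4$, and $q=4r$ otherwise. Then $r<q\le1$ and
$$
\beta-(\sqrt q-\sqrt r)^2>(1-q)/2.\tag{8}
$$
Let $Q(y)=1\{|y|>\sqrt{2q\log m}\}$, $\ p_0=\mathbb EQ(Z)=m^{-q+o(1)}$ and $\Gamma=\sqrt{1+mp_0}\,\log^2m$. Bernstein's inequality gives (L).

Let $h_0=2r\log m+1$. Since $\vartheta_j^2\le36\log m$, the hypothesis of (P) forces at least $k/(36\log m)$ indices to have $\vartheta_j^2\ge2r\log m$. By (8),
$$
M\ge m^{\beta-(\sqrt q-\sqrt r)^2+o(1)}\ge m^c\,\Gamma.
$$
Also $\sum_j\mathbb EQ(y_j)^2=mp_0+M$, so (7) proves (P). Letting $r\downarrow\rho(\beta)/2$ in (6) gives the upper bound in (a).

**Case 3: $k\sim K\sqrt{m\log m}$ with $K<\infty$.** Let $t^2=2\,{\rm arsinh}(1/K)$ and $v=\cosh(t^2)-1=2/K^2$. Take
$$
Q(y)=e^{-t^2/2}\cosh(ty),\qquad\Gamma=(1+\eta)kv .
$$
Then
$$
\mathbb EQ(u+Z)=\cosh(tu),\qquad{\rm Var}\,Q(Z)=v,\qquad\mathbb EQ(u+Z)^2\le e^{t^2}\cosh^2(tu).
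$$

For (L), replace each $Q(y_j)$ by $\min\{Q(y_j),e^{t\lambda_1}\}$. This changes nothing when $\max_j|y_j|\le\lambda_1$, and it increases neither the mean nor the variance. Since $e^{t\lambda_1}=m^{o(1)}$, Bernstein's inequality gives
$$
\mathbb P(T^c)\le m^{-3}+\exp\Big(-\frac{\Gamma^2}{2mv+\Gamma e^{t\lambda_1}}\Big)=m^{-3}+m^{-(1+\eta)^2+o(1)}.
$$

For (P), define $h_0$ by $\cosh(t\sqrt{h_0})=1+(1+2\eta)v$. The function $u\mapsto\cosh(t\sqrt u)$ is increasing and convex. Jensen's inequality therefore gives $M\ge(1+2\eta)kv$, and so $M-\Gamma\ge\eta M/3$. Moreover,
$$
\sum_j\cosh^2(t\vartheta_j)\le m+(1+e^{2t\lambda_1})M.
$$
The fraction in (7) is thus at least $c\min\{M^2/m,\ Mm^{-o(1)}\}\ge c\log m$. This proves (P).

As $\eta\downarrow0$, $h_0\to t^2$, which gives the upper bound in (b). If $K>1/\sinh(1/2)$, then $t^2<1$, and (6) with small $\eta$ gives (c). The case $K=\infty$ follows from monotonicity in $k$. ∎

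### B.2 Lower bounds

**Lemma B.1 (A hidden group).** Let $k/m\le p<1$, and let $\Pi$ and $G$ be probability measures with $G\ge p\Pi$. Under $\mathbb P_j$, draw $\theta_j\sim\Pi$ and $\theta_i\sim G$ for $i\ne j$, independently. Then every estimator satisfies
$$
\frac1m\sum_{j=1}^m\mathbb E_j(\hat\theta_j-\theta_j)^2\le\big(1+(pm)^{-1/2}\big)H_k(\hat\theta).
$$

*Proof.* Write $G=p\Pi+(1-p)G'$. Draw all coordinates from this mixture, and let $A$ be the set drawn from $\Pi$. Given $\theta$ and $A$, the total risk of $A$ is at most $\max\{|A|,k\}H_k$; if $|A|<k$, enlarge $A$ to see this. The expectation of the total risk is $p\sum_j\mathbb E_j(\hat\theta_j-\theta_j)^2$. Finally, $\mathbb E\max\{|A|,k\}\le pm+\sqrt{pm}$. ∎

Let $\mathbb P_0$ denote the law at $\theta=0$, and suppose $\mathbb E_0\ell_{[m]}(\hat\theta)\le m^{-1+o(1)}$. Fix a small $\eta>0$ and let $E_j=\{|\hat\theta_j|>\eta\}$. By Markov's inequality,
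$$
\frac1m\sum_j\mathbb P_0(E_j)\le m^{-1+o(1)}.\tag{9}
$$
We take $G=(1-p)\iota_0+p\Pi$ with $\Pi$ supported on $\{\pm t\}$, and show that $m^{-1}\sum_j\mathbb P_j(E_j)\to0$. Lemma B.1 then yields $H_k\ge(1-o(1))(t-\eta)^2$.

**Part (a).** We use the detection boundary of Ingster (1997); see also Donoho and Jin (2004). Let $p=m^{\beta'-1}$ with $0<\beta'<1/2$, and let $t=\sqrt{2r\log m}$ with $0<r<\rho(\beta')/2$. The result states that the total variation distance between $N(0,1)^{\otimes m}$ and $[(1-p)N(0,1)+pN(t,1)]^{\otimes m}$ tends to zero.

Take $\beta'>\beta$ and $\Pi=\iota_t$. At a cost of $o(1)$, we may replace the observations other than $x_j$ by standard normal ones. With $w=(\log m)^{1/4}$, a change of measure on $\{x_j\le t+w\}$ gives
$$
\mathbb P_j(E_j)\le o(1)+\mathbb P(Z>w)+e^{t^2/2+tw}\,\mathbb P_0(E_j).
$$
The exponential factor is $m^{r+o(1)}$ and $r<1$, so the average tends to zero by (9). Let $r\uparrow\rho(\beta')/2$ and then $\beta'\downarrow\beta$.

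**Part (b).** Since $H_k\ge1$, we may assume $K<\infty$. Fix $t>0$ with $t^2<2\,{\rm arsinh}(1/K)$, so that $v=\cosh(t^2)-1<2/K^2$. Choose $s\in(1,2]$ with $sK^2v/2<1$.

Let $p=k/m$, $\ \Pi=(\iota_t+\iota_{-t})/2$ and $Q(y)=e^{-t^2/2}\cosh(ty)$. The likelihood ratio of $x$ under $\mathbb P_j$ against $\mathbb P_0$ is
$$
\Lambda_j=Q(x_j)\prod_{i\ne j}\big[1+p(Q(x_i)-1)\big].
$$
For $u\ge-p$, Taylor's theorem gives $(1+u)^s\le1+su+\tfrac12s(s-1)(1-p)^{s-2}u^2$. Therefore
$$
\mathbb E_0\Lambda_j^s\le m^{s(s-1)K^2v/2+o(1)}.
$$
Hölder's inequality, concavity and (9) now give
$$
\frac1m\sum_j\mathbb P_j(E_j)\le m^{(s-1)(K^2v/2-1/s)+o(1)}\to0 .
$$
Let $\eta\downarrow0$ and $t^2\uparrow2\,{\rm arsinh}(1/K)$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 4.1

We may replace $k$ by $k_0$, since this preserves $\beta$ and $k_0$-safety implies $k$-safety. Let $T$ be the acceptance event.

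**Step 1: concentration.** Let $L\le\log m$. Writing $e^{2l^2\omega^2}=\mathbb Ee^{2l\omega Z}$, we see that the absolute values of the coefficients of $F_L$ sum to
$$
\mathbb E\cosh^{2L}(\omega Z)\le\mathbb Ee^{L\omega^2Z^2}=(1-2L\omega^2)^{-1/2}\le2 .
$$
Hence $|F_L|\le2$ and $|F_L'|\le4L\omega$. Also $|f_L'|\le2L\omega$, and both functions have period $4\lambda$. Define
$$
\mathcal E_1=\Big\{\max_j|z_j|\le\frac\lambda8\Big\},\qquad
\mathcal E_2=\Big\{\max_{L\le\log m}\ \sup_{u\in\mathbb R}\Big|\frac1m\sum_j\big[F_L(x_j-u)-f_L(\theta_j-u)\big]\Big|\le\Delta\Big\}.
$$
We have $\mathbb P(\mathcal E_1^c)\le m^{-7/2}$. For fixed $L$ and $u$, Hoeffding's inequality bounds the probability of a deviation above $\Delta/2$ by $2e^{-(\log m)^2/32}$. Restricting $u$ to $m$ equally spaced points in one period changes the supremum by at most $6\pi L/m\le\Delta/2$. A union bound gives $\mathbb P(\mathcal E_2^c)\le m^{-4}$.

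**Step 2: safety.** On $T$, at most $\kappa m<i_0$ observations lie outside $[\hat\mu-\lambda,\hat\mu+\lambda]$. Hence $D\le2\lambda$, and condition 1 of Lemma 3.2 holds.

Now work on $T\cap\mathcal E_1\cap\mathcal E_2$. Every task has $|\tilde\theta_j-\theta_j|\le2\lambda$, and all but $\kappa m$ tasks have $\tilde\theta_j=\hat\mu$. For the accepted $L$,
$$
\frac1m\sum_jf_L(\theta_j-\hat\mu)\le\kappa(8\lambda)^{-2L}.
$$
If $1/4\le|u|\le2\lambda$, then $f_L(u)\ge(|u|/(2\lambda))^{2L}\ge(8\lambda)^{-2L}$. So at most $\kappa m$ of the tasks with $\tilde\theta_j=\hat\mu$ have error above $1/4$. For every $|A|=k$,
$$
\ell_A(\tilde\theta)\le\frac1{16}+\frac{2\kappa m\cdot4\lambda^2}{k}=\frac1{16}+O\Big(\frac1{\log m}\Big)\le\frac12 .
$$
Lemma 3.2 with $h=1$ and $\eta=\zeta=1/2$ proves (a).

**Step 3: the center.** Let $\beta>\beta^\star$. Then $\alpha,\gamma>0$, so $\varepsilon,\delta\to0$. Fix $\theta\in\Omega(\varepsilon,\delta)$ and let $S$ be its set of related tasks. Write $\bar x_S,\bar z_S$ for averages over $S$.

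On $\mathcal E_1$, every $x_j$ with $j\in S$ lies within $\lambda/2$ of $\bar x_S$. For $|u-\bar x_S|\le\lambda/2$, the derivative of the Huber objective at $u$ therefore differs from $|S|(u-\bar x_S)$ by at most $\varepsilon m\lambda$. Convexity gives $|\hat\mu-\bar x_S|\le2\varepsilon\lambda$. Thus, for all $j\in S$,
$$
|x_j-\hat\mu|\le\lambda,\qquad\tilde\theta_j=\hat\mu,\qquad|\theta_j-\hat\mu|\le2\delta+|\bar z_S|+2\varepsilon\lambda.\tag{10}
$$

**Step 4: acceptance.** Let $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\{|\bar z_S|\le\Delta\}$, so that $\mathbb P(\mathcal E^c)\le m^{-3}$. Put $a=\min\{\alpha,1/2\}$. Since $\beta>\beta^\star$, we can choose $\gamma'\in(0,\gamma)$ and $b$ with
$$
(1-\beta)/\gamma'<b<a-(1-\beta).
$$
In particular $\varepsilon\le\kappa$, so by (10) the first acceptance condition holds on $\mathcal E$.

Take $L=\lceil b\log m/\log\log m\rceil$. The right side of (4) is $m^{-(1-\beta)-b+o(1)}$. On $\mathcal E$, (10) gives $|\theta_j-\hat\mu|^2\le(\log m)^{-\gamma'}$ for $j\in S$. The left side of (4) is then at most
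$$
\big(\omega^2(\log m)^{-\gamma'}\big)^L+\varepsilon+2\Delta\le m^{-b(1+\gamma')+o(1)}+m^{-a+o(1)}.
$$
By the choice of $b$, both terms are polynomially smaller than the right side. Hence $\mathcal E\subseteq T$.

On $\mathcal E$ we therefore have $\hat\theta=\tilde\theta$ and
$$
\ell_{[m]}(\hat\theta)\le(2\delta+|\bar z_S|+2\varepsilon\lambda)^2+4\varepsilon\lambda^2.
$$
By Cauchy–Schwarz and Lemma 3.1, the complement of $\mathcal E$ contributes $O(m^{-3/2}\log m)$ to the risk. Since $\mathbb E\bar z_S^2\le2/m$, part (b) follows. ∎

### C.2 Proof of Theorem 4.2

Increasing $k$ or decreasing $\varepsilon$ and $\delta$ only makes the claim stronger. By continuity of $\beta^\star$, we may slightly increase the exponents and assume the following.

- $k\le pm$, where $p=m^{\beta-1}$ and $0<\beta<1$.
- $\delta=(\log m)^{-\gamma/2}$ with $0<\gamma\le\infty$.
- Either $\varepsilon=m^{-a}$ with $0<a<1/2$, or $\varepsilon=0$ and $a=1/2$.

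The hypothesis $\beta<\beta^\star$ becomes
$$
(1-\beta)(1+1/\gamma)>a.\tag{11}
$$

**Lemma C.1 (Two priors).** Let $1\le t\le\log\log m$, and let $\Pi$ be any probability measure on $[-t,t]$. There are probability measures $G_0$ and $G_1$ such that
$$
G_1\ge p\Pi,\qquad G_0(\{0\})\to1,\qquad G_0(\mathbb R\setminus[-\delta,\delta])\le m^{-c}\varepsilon,
$$
and the total variation distance between $(G_0*\varphi)^{\otimes m}$ and $(G_1*\varphi)^{\otimes m}$ is at most $m^{-c}$.

*Proof.* **Step 1: matching moments with the related tasks.** If $\gamma<\infty$, use (11) to choose $b$ with
$$
0<b<2(1-\beta)/\gamma,\qquad1-\beta+b/2>a,
$$
and let $N=\lceil b\log m/\log\log m\rceil$. If $\gamma=\infty$, let $b=0$ and $N=1$; the inequality $1-\beta+b/2>a$ still holds. In both cases,
$$
N!=m^{b+o(1)},\qquad(\log m)^N=m^{b+o(1)},\qquad(Ct)^N=m^{o(1)}.
$$

Let $q_0,\dots,q_{N-1}$ be the Lagrange polynomials for the nodes $u_i=i\delta/N$. The signed measure $\sigma=\sum_i(\int q_i\,d\Pi)\,\iota_{u_i}$ has the same moments as $\Pi$ in all orders below $N$. If $N=1$, then $\sigma=\iota_0$. Otherwise,
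$$
\|\sigma\|\le\sum_{i=0}^{N-1}\frac{(2tN/\delta)^{N-1}}{i!\,(N-1-i)!}\le(4et/\delta)^{N-1}\le m^{b\gamma/2+o(1)}.
$$
In both cases $p\|\sigma\|\to0$. Let $\nu=p(\Pi-\sigma)$. Then $\|\nu\|\le1$, the moments of $\nu$ of order below $N$ vanish, and
$$
\int|u|^l\,d|\nu|\le2p(4et)^l\qquad\text{for all }l\ge N.\tag{12}
$$

**Step 2: cancelling the remainder with outliers.** If $\varepsilon=0$, set $w=0$. Otherwise, fix a real Schwartz function $V$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $U=3\sqrt{\log m}$ and $V_U(u)=UV(Uu)$. Let $w$ be the signed measure with density $\nu*V_U$, so that $w(\mathbb R)=0$.

Bernstein's inequality for band-limited functions gives $\|V_U^{(N)}\|_1\le(2U)^N\|V\|_1$. By Taylor's formula, the vanishing moments and (12),
$$
\|w\|\le\frac{\|V_U^{(N)}\|_1}{N!}\int|u|^N d|\nu|\le m^{-(1-\beta)-b/2+o(1)}\le m^{-c}\varepsilon .
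$$

**Step 3: the priors.** Using positive and negative parts, define
$$
G_0=p\sigma_++w_++c_0\iota_0,\qquad G_1=p\Pi+p\sigma_-+w_-+c_0\iota_0,
$$
where $c_0=1-p\|\sigma_+\|-\|w_+\|\to1$. These are probability measures with $G_1-G_0=\nu-w$, and they have the first three properties.

If $\varepsilon=0$, we use $G_0*\varphi\ge\varphi/2$ and (12) to get
$$
\chi^2(G_1*\varphi\,\|\,G_0*\varphi)\le2\iint e^{uu'}d\nu(u)\,d\nu(u')=2\sum_{l\ge N}\frac{(\int u^ld\nu)^2}{l!}\le\frac{8p^2(4et)^{2N}e^{(4et)^2}}{N!}.
$$
The last expression is $m^{-2(1-\beta)-b+o(1)}\le m^{-1-c}$, because $a=1/2$. Tensorization of $\chi^2$ gives the total variation bound.

If $\varepsilon>0$, then $(G_1-G_0)*\varphi=\nu*\psi$ with $\psi=\varphi-V_U*\varphi$. The transform $\hat\psi(\xi)=e^{-\xi^2/2}(1-\hat V(\xi/U))$ vanishes on $[-U,U]$. By Cauchy–Schwarz and Plancherel's identity,
$$
\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)\le CUe^{-U^2/2}\le m^{-4}.
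$$
The distance between the product measures is at most $m\|\nu\|\|\psi\|_1\le m^{-3}$. ∎

**Reduction to one task.** Suppose $H_k(\hat\theta)\le H$, and let $\check\theta_j$ be $\hat\theta_j$ clipped to $[-t,t]$. With $X_i$ i.i.d. from $G_0*\varphi$, define
$$
\phi(y)=\frac1m\sum_j\mathbb E\,\check\theta_j(X_1,\dots,X_{j-1},y,X_{j+1},\dots,X_m),\qquad r(u)=\mathbb E\big(\phi(u+Z)-u\big)^2 .
$$
Apply Lemma B.1 with $G=G_1$. For $\theta_j\in[-t,t]$, clipping does not increase the loss and bounds it by $4t^2$. We may therefore replace $G_1$ by $G_0$ in the other coordinates at a cost of $4t^2m^{-c}$. Jensen's inequality then gives
$$
\int r\,d\Pi\le H+m^{-c}.\tag{13}
$$

Next draw $\theta\sim G_0^{\otimes m}$. It belongs to $\Omega(\varepsilon,\delta)$ with probability at least $1-m^{-c}$, by Markov's inequality when $\varepsilon>0$ and surely when $\varepsilon=0$. Using Jensen's inequality again,
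$$
G_0(\{0\})\,r(0)\le\frac1m\sum_j\mathbb E\big[\check\theta_j^2\,1\{\theta_j=0\}\big]\le R(\hat\theta;\varepsilon,\delta)+t^2m^{-c}.\tag{14}
$$
It remains to bound $r(0)$ from below.

**Part (a).** We use Blyth's admissibility argument in quantitative form. Let $H=1$ and $t=\log\log m$. Let $\Pi$ have density $t^{-1}\cos^2(\pi u/(2t))$ on $[-t,t]$, whose Fisher information is $\pi^2/t^2$. Put $f=\Pi*\varphi$ and $g(y)=\phi(y)-y$. Convolution does not increase Fisher information, so
$$
\int r\,d\Pi-1=\int g^2f-2\int gf'\ge\frac12\int g^2f-2\int\frac{(f')^2}f\ge\frac12\int g^2f-\frac{2\pi^2}{t^2}.
$$
By (13), $\int g^2f=O(t^{-2})$. Moreover,
$$
f(y)\ge\frac1{2t}\int_{-1}^1\varphi(y-u)\,du\ge\frac{\varphi(y)}{2t}.
$$
Hence $\mathbb Eg(Z)^2=O(1/t)$ and $r(0)=\mathbb E(Z+g(Z))^2\to1$. The claim follows from (14).

**Part (b).** Let $t=3\sqrt H$ and $\Pi=\iota_t$. By (13) and Markov's inequality, $\mathbb P(\phi(t+Z)\ge t/2)\ge1/2$. A change of measure and Cauchy–Schwarz give $\mathbb P(\phi(Z)\ge t/2)\ge e^{-t^2}/4$. Thus $r(0)\ge t^2e^{-t^2}/16$, and (14) completes the proof. ∎

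### C.3 Proof of Corollary 4.1

Each coordinate of a parameter in $\Omega(\varepsilon,\delta)$ lies in the scalar set $\Omega(\varepsilon,\delta)$. The upper bounds follow by treating the coordinates separately and summing.

For the lower bound with fixed $d$, set all coordinates of the parameters except the first to zero. The first coordinate of an estimator with $H_k\le H$ is then a randomized scalar estimator with $H_k\le dH$, and Theorem 4.2(b) applies.

For the last claim, some coordinate has mean squared error at most $2/m$ when all parameters vanish. Appendix B.2 uses the error constraint only at that point, so it applies to this coordinate. ∎
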